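# From Approximate Batch Learning to Transductive Online Learning: The Exact Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conversion of efficient batch learners into efficient online learners when the unlabeled sequence is known in advance. Known conversions rely on essentially exact empirical risk minimization. We assume only a learner, possibly improper, that uses $m$ examples and approximates the optimal error within a factor $c$. For sequences of length $m^\tau$, with $\tau>1$ not an integer, we give a polynomial-time boosting algorithm whose limiting error rate $u$ satisfies
$$u\,(1-\nu/u)_+^{\lfloor\tau\rfloor}\le \tfrac12(1-1/c)^{\lfloor\tau\rfloor},$$
where $\nu$ is the error rate of the best hypothesis. On realizable sequences the rate is $\frac12(1-1/c)^{\lfloor\tau\rfloor}$. We then prove that, if one-way functions exist, this curve is optimal for every $c>1$, every $\nu$ and every such $\tau$.

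## 1. Introduction

Batch learning and online learning are the two basic models of classification. An online learner can always be used on a batch, but the converse fails, even for statistically easy classes (Blum, 1994). The transductive online model (Ben-David et al., 1997) lies between the two. The learner sees all the instances at the start and must then predict their labels one at a time.

Kakade & Kalai (2005) showed that an efficient algorithm for empirical risk minimization (ERM) gives an efficient transductive online learner. Cesa-Bianchi & Shamir (2011) improved the regret over $T$ rounds to the optimal order $\sqrt T$. Later work studies the oracle complexity of this model (Attias et al., 2025; Wu, 2026) and uses ERM for stochastic or smoothed instances (Buzaglo & Hazan, 2026; Voitovych et al., 2026).

Exact ERM, however, is intractable for most classes. Kakade and Kalai asked whether weaker batch learners suffice, namely improper learners and learners for the realizable case. These are the two ends, $c=1$ and $c=\infty$, of a natural scale of learners with error at most $c\cdot\mathrm{opt}+\varepsilon$. Conversions of approximation algorithms exist for online linear optimization (Kakade et al., 2009; Garber, 2017). Their regret scales with the diameter of the decision set, which here can be $\sqrt T$, so their bounds become linear in $T$. To our knowledge, it was not known whether a constant-factor batch learner yields any constant-factor online learner.

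We show that it does, and we determine the exact cost. The first step is a weak learner that cuts the future into about $m$ cells and announces each cell before its labels arrive. On a realizable sequence, about a $1/c$ fraction of the rounds fall in cells whose labels are all equal. Since the cells are announced in advance, each is again a transductive problem, and the weak learner can be applied to it recursively. Each factor of $m$ in the horizon therefore pays for one round of boosting.

The second step shows that no efficient conversion does better. We construct a class whose later labels encode the keys to its earlier labels. A batch learner can read the keys unless about a $1/c$ fraction of the positive examples are corrupted. An online learner always receives them too late.

The two bounds agree, including their constants. In particular, any factor larger than $c$ is attainable online with an additive error that decays geometrically in $\tau=\log_m T$. Keeping the factor $c$ itself costs an additive error of about $(c-1)/(2e\tau)$.

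## 2. Transductive versus Batch Learning

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{-1,1\}$. A sequence $(x_1,y_1),\dots,(x_T,y_T)$ is fixed in advance, and the online learner is given $x_1,\dots,x_T$ in order. In round $t$ it predicts $y_t$, possibly at random, and then sees it. We write $\mathrm{OPT}$ for the smallest number of mistakes made by any $h\in\mathcal H$.

In the batch setting, examples come from a distribution $Q$, and $\mathrm{err}_Q(g)=\Pr_{(x,y)\sim Q}[g(x)\ne y]$. Our only access to $\mathcal H$ is through the following learner.

**Assumption 1.** *For some $c\ge1$ and $\varepsilon\in(0,1/2]$, there is an algorithm $A$ that, given $m$ independent examples from any distribution $Q$, outputs a classifier $g$ with*
$$\mathbb E[\mathrm{err}_Q(g)]\le c\inf_{h\in\mathcal H}\mathrm{err}_Q(h)+\varepsilon .$$

We call $A$ a $(c,\varepsilon,m)$-learner. The classifier $g$ need not belong to $\mathcal H$. A *call* to $A$ means running it once and evaluating $g$ at one point.

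There are three difficulties in using $A$ online. First, the usual conversions give random labels to future instances. The optimal error is then close to $1/2$, where a multiplicative guarantee says nothing. Second, boosting concentrates on the hard examples, but a transductive weak learner must know its examples beforehand. Third, on a noisy sequence the useful amount of boosting varies from one part of the sequence to another.

We write $(z)_+=\max\{z,0\}$ and $[k]=\{1,\dots,k\}$. For an integer $D\ge1$ and $u,L\ge0$, let
$$\Psi_D(u,L)=u\,(1-L/u)_+^D,$$
with $\Psi_D(0,L)=0$ and $\Psi_0(u,L)=u$. This function is continuous, nondecreasing in $u$, nonincreasing in $L$, and homogeneous of degree one. The optimal error rate will turn out to be
$$\Gamma_D(\nu)=\max\left\{u\in[0,\tfrac12]:\ \Psi_D(u,\nu)\le\tfrac12(1-1/c)^D\right\}.\tag{1}$$

## 3. Weak Learners That Split the Sequence

This section deals with the first two difficulties. Fix $h\in\mathcal H$, which is used only in the analysis.

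For a set $C$ of rounds, let $L(C)$ be the number of mistakes of $h$ on $C$. Let $n^y$ be the number of rounds in $C$ with label $y$, and let $n(C)=\min\{n^+,n^-\}$ be the loss of the better constant prediction. Let $\eta^y$ be the fraction of the rounds with label $y$ on which $h$ errs, with $\eta^y=1$ if there are none. Define
$$\kappa(C)=1-\eta^+-\eta^- .$$
If $h$ makes no mistakes, then $\kappa(C)$ is $1$ when both labels occur in $C$, and $0$ otherwise. In general,
$$L(C)\ge n(C)\,(1-\kappa(C))\qquad\text{and}\qquad n(C)-L(C)\le\kappa(C)\,|C|/2.\tag{2}$$
The first inequality follows from $L(C)=n^+\eta^++n^-\eta^-$. For the second, suppose $n^+\le|C|/2\le n^-$ and write $n(C)-L(C)=n^+(1-\eta^+)-n^-\eta^-$.

We now construct a procedure Split that partitions a known set $B$ of rounds into cells with small average $\kappa$. It combines random playout (Cesa-Bianchi & Shamir, 2011) with a hybrid argument of the kind that relates learning to refutation (Vadhan, 2017; Kothari & Livni, 2018). Put
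$$k=\lceil m/\varepsilon\rceil,\qquad q=\lceil1/\varepsilon\rceil,\qquad K=kq^2,\qquad \gamma=1-1/c+8\varepsilon .$$

If $|B|<k$, Split makes every round its own cell, and every cell has $\kappa\le0$. Otherwise it cuts $B$ into consecutive parts $B_1,\dots,B_k$ whose sizes differ by at most one. Then $p_i=|B_i|/|B|\le2/k$.

**A potential.** Consider a tuple $Z=(z_1,\dots,z_k)$ with $z_i=(t_i,v_i)\in B_i\times\{-1,1\}$. Let $Q_Z$ be the distribution that picks $i$ with probability $p_i$ and returns $(x_{t_i},v_i)$. Let $V(Z)$ be the expected error of $A$ when it is trained and tested on $Q_Z$. By Assumption 1,
$$V(Z)\le c\sum_i p_i\,\mathbf 1[h(x_{t_i})\ne v_i]+\varepsilon.\tag{3}$$

Suppose the $z_i$ are independent and uniform. With probability at least $1-2m/k$, the test index differs from all $m$ training indices. The test label is then a fair coin, independent of the prediction. So the mean $V_0$ of $V$ on a uniform tuple is at least $1/2-\varepsilon$.

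Split builds a tuple on which $V$ stays this large, using observed labels as often as it can.

**Before part $i$.** The entries $z_1,\dots,z_{i-1}$ have been chosen. For $z\in B_i\times\{-1,1\}$, let $g_i(z)$ be the mean of $V(z_1,\dots,z_{i-1},z,\cdot)$ over uniform later entries. Split computes estimates $\hat g_i$ with
$$\mathbb E\max_z|\hat g_i(z)-g_i(z)|\le\varepsilon/(2k).$$
By Hoeffding's inequality, $O(k^2\varepsilon^{-2}\log T)$ calls per pair $z$ suffice.

It ranks the $2|B_i|$ pairs by increasing $\hat g_i$, starting from rank $1$. It then cuts the ranking into at most $q$ groups of $s=\lceil2|B_i|/q\rceil$ consecutive pairs, the last possibly shorter. Two rounds $t,t'\in B_i$ are put in the same *cell* if $(t,y)$ and $(t',y)$ are in the same group for both values of $y$. Split announces these cells, of which there are at most $q^2$.

**After part $i$.** Split draws a uniform pair $(t,y)\in B_i\times\{-1,1\}$ and chooses $z_i$ as follows.

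1. If the rank of $(t,y)$ is less than $s$, then $z_i$ is the pair of highest rank.
2. Otherwise $z_i=(t',y)$, where $t'$ is uniform among the rounds in the cell of $t$ whose observed label is $y$. If there is no such round, then $z_i=(t,y)$.

In the second case $z_i$ is in the same group as $(t,y)$, so the rank drops by at most $s-1$. In both cases, therefore, the rank of $z_i$ is at least the rank of $(t,y)$ shifted cyclically down by $s-1$. The shifted rank is uniform, so the conditional expectation of $\hat g_i(z_i)$ is at least the average of $\hat g_i$.

The average of $g_i$ equals $g_{i-1}(z_{i-1})$, or $V_0$ when $i=1$. Each part thus loses at most $\varepsilon/k$ in expectation, and the final tuple satisfies
$$\mathbb E\,V(Z)\ge 1/2-2\varepsilon.\tag{4}$$

The first case has probability $(s-1)/(2|B_i|)\le\varepsilon$. Given the cells of $B_i$, the probability that $h$ errs on $z_i$ is therefore at most
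$$\varepsilon+\sum_{C\subseteq B_i}\frac{|C|}{|B_i|}\cdot\frac{1-\kappa(C)}2 .$$
Write $\bar\kappa=\mathbb E\sum_C|C|\kappa(C)/|B|$, where the sum is over all cells. Combining the last bound with (3) and (4) gives
$$\tfrac12-2\varepsilon\le c\left(\varepsilon+\tfrac12(1-\bar\kappa)\right)+\varepsilon .$$
Since $c\ge1$, it follows that $\bar\kappa\le\gamma$. This proves the following.

**Lemma 1.** *Under Assumption 1, Split partitions any set $B$ of rounds into at most $K$ cells and announces each cell before its first round. For every $h\in\mathcal H$,*
$$\mathbb E\sum_C|C|\,\kappa(C)\le\gamma|B|.$$

## 4. The Boosted Online Algorithm

We boost Split by applying it again inside each cell, as in boosting by decision trees (Kearns & Mansour, 1999). Each example then passes through a chain of $D$ weak learners.

The third difficulty is to decide how much of the chain to use. Chen et al. (2012) choose the length of a chain of online weak learners by prediction with expert advice. We make that choice separately in every cell, which amounts to competing with the best pruning of a tree (Helmbold & Schapire, 1997).

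**Algorithm 1** Boost$(B,D)$

> **Input:** a set $B$ of future rounds and a depth $D$
>
> **if** $D=0$, predict every label in $B$ with a fair coin
>
> **else** run Split on $B$, and whenever it announces a cell $C$:
>
> 1. start Boost$(C,D-1)$ with fresh randomness;
> 2. predict on $C$ by exponential weights over three experts: the constant $+1$, the constant $-1$, and Boost$(C,D-1)$.

If the best expert in each cell were known, the expected loss would be
$$\mu_0(B)=|B|/2,\qquad \mu_D(B)=\mathbb E\sum_C\min\{n(C),\,\mu_{D-1}(C)\},$$
where the expectation is over the cells produced by Split on $B$. Note that $\mu_D(B)\le|B|/2$. The next lemma shows that the algorithm comes close to this ideal loss.

**Lemma 2.** *The expected number of mistakes of* Boost$(B,D)$ *is at most $\mu_D(B)+2\sqrt{K^D|B|}$.*

*Proof.* Exponential weights over three experts has expected regret at most $\sqrt{|C|\ln(3)/2}\le\sqrt{|C|}$ on a cell $C$ (Cesa-Bianchi & Lugosi, 2006). Also $\sum_C\sqrt{|C|}\le\sqrt{K|B|}$. By induction, the excess over $\mu_D(B)$ is at most $a_D\sqrt{|B|}$, where $a_0=0$ and $a_D=(a_{D-1}+1)\sqrt K$. Since $K\ge4$, we have $a_D\le2K^{D/2}$. ∎

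It remains to bound the ideal loss.

**Lemma 3.** *For all $h\in\mathcal H$, $B$ and $D\ge0$,*
$$\Psi_D(\mu_D(B),L(B))\le\gamma^D|B|/2.$$

*Proof.* We use induction on $D$. The case $D=0$ holds by definition, so let $D\ge1$ and $\mu=\mu_D(B)$. The claim is immediate if $\mu=0$. It is also immediate if $\theta=1-L(B)/\mu$ is at most $\gamma$, because $\mu\le|B|/2$. So assume $\theta>\gamma$.

For a cell $C$, write $u=\min\{n(C),\mu_{D-1}(C)\}$, $L=L(C)$ and $\kappa=\kappa(C)$. We claim that
$$D\theta^{D-1}(u-L)-(D-1)\theta^Du\ \le\ \gamma^{D-1}\kappa\,|C|/2.\tag{5}$$

If $\kappa<0$, then (2) gives $u-L\le\kappa|C|/2<0$, and (5) follows from $D\theta^{D-1}\ge\gamma^{D-1}$. If $\kappa\ge0$ and $u=0$, the left side is nonpositive and the right side is nonnegative.

In the remaining case put $z=(1-L/u)_+$. By (2), $L\ge u(1-\kappa)$, so $z\le\kappa$. By convexity, $z^D\ge D\theta^{D-1}z-(D-1)\theta^D$. Since $u-L\le uz$, the left side of (5) is at most
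$$uz^D\le\kappa\,\Psi_{D-1}(u,L)\le\kappa\,\Psi_{D-1}(\mu_{D-1}(C),L)\le\kappa\,\gamma^{D-1}|C|/2 .$$

Now sum (5) over the cells and take expectations. The left side becomes $D\theta^{D-1}\cdot\theta\mu-(D-1)\theta^D\mu=\mu\theta^D$. By Lemma 1, the right side is at most $\gamma^D|B|/2$. ∎

Taking $B=[T]$ and the best $h$ gives our first main result.

**Theorem 1.** *Under Assumption 1, for every $D\ge1$,* Boost$([T],D)$ *makes $O(DTm^2\varepsilon^{-4}\log T)$ calls to $A$ and otherwise runs in polynomial time. On every sequence its expected number of mistakes is at most $\mu+2\sqrt{K^DT}$, where $K=O(m/\varepsilon^3)$, $\mu\le T/2$, and*
$$\mu\left(1-\frac{\mathrm{OPT}}{\mu}\right)_+^D\le\left(1-\frac1c+8\varepsilon\right)^D\frac T2 .$$

**Corollary 1.** *Suppose Assumption 1 holds.*

*(a) Fix $c\ge1$, $\nu\in[0,1/2]$ and a non-integer $\tau>1$. Let $m\to\infty$, $\varepsilon\to0$ and $T\ge m^\tau$. With $D=\lfloor\tau\rfloor$, the expected error rate on sequences with $\mathrm{OPT}\le\nu T$ is at most $\Gamma_D(\nu)+o(1)$.*

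*(b) Let $\varepsilon=1/(32c)$, $\delta\in(0,1)$, $D=\lceil4c\ln(1/\delta)\rceil$ and $T\ge16K^D/\delta^2$. Then the expected number of mistakes is at most $2c\cdot\mathrm{OPT}+\delta T$.*

*Proof.* For (a), increase $\varepsilon$ if necessary so that $\varepsilon\ge1/\log m$. Then $K^D=o(T)$. By continuity, every limit point of $\mu/T$ satisfies the inequality in (1).

For (b), if $\mu>2c\cdot\mathrm{OPT}$, then
$$\mu\le\frac T2\left(\frac{1-3/(4c)}{1-1/(2c)}\right)^D\le\frac T2\left(1-\frac1{4c}\right)^D\le\frac{\delta T}2 .$$
The remaining term $2\sqrt{K^DT}$ is at most $\delta T/2$. ∎

## 5. A Matching Lower Bound

We now show that Corollary 1(a) cannot be improved. We assume a one-way function secure against polynomial-size circuits.

Fix $c>1$, a non-integer $\tau>1$, $\nu\in[0,1/2]$ and $\zeta>0$, and let $D=\lfloor\tau\rfloor$. By (1), $\Gamma_D(\nu)$ tends to $1/2$ as $\nu$ increases to $1/(2c)$. It therefore suffices to treat $\nu<1/(2c)$.

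In this range, $\Gamma=\Gamma_D(\nu)$ lies in $(\nu,1/2)$ and satisfies the constraint in (1) with equality. With $\eta=\nu/\Gamma$, this says that $(2\Gamma)^{1/D}(1-\eta)=1-1/c$. Choose $\sigma>0$ slightly below $(2\Gamma)^{1/D}$, and then $\xi>0$, so that
$$\sigma^D/2>\Gamma-\zeta,\qquad \sigma(1-\eta)+\xi\le1-1/c,\qquad 1-2\xi\ge1/c.\tag{6}$$

All these quantities are constants. Asymptotic statements refer to a security parameter $\lambda\to\infty$.

### 5.1. The Hard Class

Let $F$ be a power of two, polynomial in $\lambda$, which we fix in Section 5.3. Let $T=F^{D+1}$, and number the rounds from $0$ to $T-1$.

**Keys.** One-way functions give a length-doubling pseudorandom generator (Håstad et al., 1999). Starting from a root seed $s\in\{0,1\}^\lambda$, it assigns a seed to each node of a binary tree with $T$ leaves (Goldreich et al., 1986). Let $\rho_t$ be the first bit of the seed at leaf $t$. The string $\rho_0\cdots\rho_{T-1}$ is pseudorandom.

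For $0\le a\le T$, let $\mathrm{key}_a$ list the seeds of the maximal dyadic intervals in $[0,a)$, padded with zeros to $\lambda^2$ bits. In particular, $\mathrm{key}_T$ is the padded root seed. One-directional keys of this kind go back to Blum (1994). They have two standard properties.

- **(K1)** From $a$ and $\mathrm{key}_a$ one can efficiently compute $\mathrm{key}_{a'}$ for $a'\le a$, and $\rho_t$ for $t<a$.
- **(K2)** For uniform $s$, a polynomial-size circuit given $\mathrm{key}_t$ predicts $\rho_t$ with negligible advantage, uniformly in $t$.

To see (K2), replace the generator's outputs along the path to leaf $t$ by random strings, one at a time from the root. Afterwards $\rho_t$ is independent of $\mathrm{key}_t$.

**A code.** For every message length $n$ and every $\alpha>0$, there is a binary code of length $\mathrm{poly}(n/\alpha)$ that can be encoded, and list decoded from agreement $1/2+\alpha$, in time $\mathrm{poly}(n/\alpha)$ (Guruswami & Sudan, 2000). Let $\mathrm{Enc}:\{0,1\}^{\lambda^2}\to\{-1,1\}^J$ be such a code with $\alpha=1/(8\lambda^2)$.

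**Tests.** The domain consists of the $T$ instances $x_t=(t,b_t)$. Here $b_t=(b_{t,0},\dots,b_{t,D})$, and each $b_{t,\ell}$ lies in $\{-1,1\}^J$. We will draw the table $(b_t)$ uniformly and then fix it. It does not depend on $s$.

For $\ell\in[D]$, a *level-$\ell$ interval* is an interval of length $F^{D+1-\ell}$ that starts at a multiple of its length. Let $a_\ell(t)$ be the start of the level-$\ell$ interval containing $t$, and put $a_0(t)=T$.

Let $\Phi$ be the standard normal distribution function. Define thresholds by $\Phi(\theta_0)=1-\eta$ and $\Phi(\theta_\ell)=\sigma$ for $\ell\in[D]$, allowing $\theta_0=\infty$. Round $t$ *passes test $\ell$* if
$$\langle \mathrm{Enc}(\mathrm{key}_{a_\ell(t)}),\,b_{t,\ell}\rangle\le\theta_\ell\sqrt J .$$

The class is $\mathcal H_\lambda=\{h_s\}$, where $h_s(x_t)=1$ exactly when $\rho_t=1$ and $t$ passes tests $0,\dots,D$. The labels shown to the online learner omit test $0$. That is, $y_t=1$ exactly when $\rho_t=1$ and $t$ passes tests $1,\dots,D$.

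### 5.2. Reading Keys from a Sample

We show that a well-spread set of rounds either passes two tests at the expected rate or reveals one of their keys.

By the method of moments, there are constants $d$ and $\beta>0$ with the following property. If all mixed moments of degree at most $d$ of a random pair are within $\beta$ of those of two independent standard normals, then its joint distribution function is everywhere within $\xi$ of theirs. Otherwise there would be a sequence of counterexamples whose moments all converge. That sequence converges in distribution, and convergence to a continuous distribution function is uniform, which is a contradiction.

Let $N=\mathrm{poly}(\lambda)$ be the number of subsets $S$ of at most $d$ of the $(D+1)J$ coordinates of $b_t$. Call a distribution $P$ on rounds *spread* if every round has probability at most $N^{-2}$. Write $\Delta_P(S)=\mathbb E_{t\sim P}\prod_{j\in S}(b_t)_j$.

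**Lemma 4.** *With probability $1-o(1)$ over the table, every spread $P$ satisfies $\sum_{|S|\le d}\Delta_P(S)^2\le\lambda$.*

*Proof.* Let $f$ be a multilinear polynomial of degree at most $d$ whose coefficient vector has unit length. Then $|f|\le\sqrt N$ on the cube. Hypercontractivity gives $\|f\|_p\le(p-1)^{d/2}$ for $p\ge2$ (O'Donnell, 2014). Since $T=\mathrm{poly}(\lambda)$, Markov's inequality with a large constant $p$ gives $\Pr[|f(b_t)|>\sqrt\lambda/4]\le T^{-2}$ for large $\lambda$. The probability that at least $N$ rounds exceed this value is at most $T^N\cdot T^{-2N}$.

Take a union bound over a $1/2$-net of the unit sphere with at most $5^N$ points. With probability at least $1-(5/T)^N$, every $f$ in the net and every spread $P$ satisfy
$$|\mathbb E_Pf|\le\sqrt\lambda/4+N\cdot N^{-2}\sqrt N\le\sqrt\lambda/2 .$$
The linear functional $f\mapsto\mathbb E_Pf$ then has norm at most $\sqrt\lambda$, which is the claim. ∎

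**Lemma 5.** *Fix a table as in Lemma 4, and let $\lambda$ be large. Given a spread $P$ and $\ell\in[D]$, one can compute in polynomial time a list of strings with the following property. If $w$ and $w'$ encode strings outside the list, then for all $\theta,\theta'\in\mathbb R\cup\{\infty\}$,*
$$\left|\Pr_{t\sim P}\left[\langle w,b_{t,0}\rangle\le\theta\sqrt J,\ \langle w',b_{t,\ell}\rangle\le\theta'\sqrt J\right]-\Phi(\theta)\Phi(\theta')\right|\le\xi .$$

*Proof.* We first observe that, for any nonzero $v\in\mathbb R^J$, we can list all codewords $w$ with $|\langle w,v\rangle|\ge\sqrt J\|v\|_2/\lambda$. Scale $v$ so that $\|v\|_2^2=J$. By trying both signs, we may assume $\langle w,v\rangle\ge J/\lambda$. Zeroing the entries of magnitude above $2\lambda$ gives a vector $v'$ with $\langle w,v'\rangle\ge J/(2\lambda)$.

The vector $v'/(2\lambda)$ is the average of the sign vectors $\mathrm{sign}(v'/(2\lambda)-r\mathbf 1)$ over uniform $r\in[-1,1]$. There are at most $J+1$ such vectors. One of them agrees with $w$ on at least a $1/2+1/(8\lambda^2)$ fraction of the coordinates, so list decoding all of them finds $w$.

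Now consider the coordinates in blocks $0$ and $\ell$. For each set $S'$ of fewer than $d$ of them, and each of the two blocks, form the vector $v_{S'}\in\mathbb R^J$ indexed by that block. Its entry $j$ is $\Delta_P(S'\cup\{j\})$ if $j\notin S'$, and $0$ otherwise. Our list is the union of the lists for all the nonzero vectors among these.

Suppose $w$ and $w'$ encode strings outside the list. Let $w_S$ be the product of the entries of $(w,w')$ over $S$. Say that $S$ has type $(i,i')$ if it has $i$ coordinates in block $0$ and $i'$ in block $\ell$. There are $N_{i,i'}=\binom Ji\binom J{i'}$ such sets. For $i\ge1$ and $i+i'\le d$, the Cauchy–Schwarz inequality gives
$$i\,\Bigl|\sum_{S\text{ of type }(i,i')}w_S\Delta_P(S)\Bigr|=\Bigl|\sum_{S'\text{ of type }(i-1,i')}w_{S'}\langle w,v_{S'}\rangle\Bigr|\le\frac{\sqrt J}{\lambda}\sqrt{N_{i-1,i'}}\,\sqrt{i\lambda}.$$
Here we used $\sum_{S'}\|v_{S'}\|_2^2\le i\lambda$, which follows from Lemma 4. Since $JN_{i-1,i'}\le2iN_{i,i'}$ for $J\ge2d$, we obtain
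$$\Bigl|\sum_{S\text{ of type }(i,i')}w_S\Delta_P(S)\Bigr|\le\sqrt{2N_{i,i'}/\lambda}.\tag{7}$$
The same argument with $w'$ proves (7) when $i'\ge1$.

Consider a monomial of degree at most $d$ in $\langle w,b_{t,0}\rangle/\sqrt J$ and $\langle w',b_{t,\ell}\rangle/\sqrt J$. Its multilinear expansion has coefficients $G_Sw_S$, where $G_S$ depends only on the type of $S$. Under uniform bits, its mean $G_\emptyset$ tends to the corresponding normal moment, and its second moment is $O(1)$. Parseval's identity then gives $|G_S|=O(N_{i,i'}^{-1/2})$.

By (7), the mean of the monomial under $P$ is $G_\emptyset+O(\lambda^{-1/2})$. For large $\lambda$, all these moments are within $\beta$ of the normal ones, and the lemma follows. ∎

### 5.3. The Batch Learner

**Lemma 6.** *Fix a table as in Lemma 4. For every $\varepsilon\in(0,1/4]$, the class $\mathcal H_\lambda$ has a polynomial-time $(c,2\varepsilon,m)$-learner with $m=F\cdot\mathrm{poly}(\lambda)/\varepsilon^3$. The polynomial does not depend on $F$.*

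*Proof.* Let $R=\lceil(D+2)FN^2/\varepsilon\rceil$. All masses below are fractions of the sample. Call an instance *frequent* if its mass exceeds $1/R$, and set aside the examples with frequent instances. Call a set of the remaining examples *heavy* if its mass is at least $N^2/R$, and *light* otherwise. The empirical distribution of a heavy set is spread.

The learner works in three stages.

1. For each $\ell\in[D]$ and each level-$\ell$ interval whose positive examples are heavy, apply Lemma 5 to those examples. For every listed string $\omega$, record the pair $(a,\omega)$, where $a$ is the start of the interval. Also record $(0,\mathrm{key}_0)$, which does not depend on $s$.
2. For each recorded pair, treat $\omega$ as $\mathrm{key}_a$. By (K1), this determines a set $Y=\{t<a:y_t=1\}$. Apply Lemma 5 with $\ell=1$ to the positive examples in $Y$, and to the negative examples in $Y$, whenever they are heavy. Form two candidates, one for each sign. Each predicts the majority label on frequent instances, its sign on the rest of $Y$, and $-1$ elsewhere.
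3. For each string in any list, treat it as $\mathrm{key}_T$ and add the corresponding member of $\mathcal H_\lambda$ as a candidate. Output the candidate with the least empirical error.

Fix $s$. We claim that some candidate has empirical error at most $c$ times that of $h_s$, plus $\varepsilon$. This is clear if the true $\mathrm{key}_T$ is ever listed, so suppose it is not. Let $a$ be the largest value for which $(a,\mathrm{key}_a)$ is recorded, and take the better of its two candidates.

On frequent instances this candidate is optimal. On the other instances before $a$ and outside $Y$, it agrees with $h_s$. Two regions remain.

*The set $Y$.* Let $P^+$ and $P^-$ be the masses of its positive and negative examples. The candidate's error here is $\min\{P^+,P^-\}$, which is at most $N^2/R$ if either set is light.

If both are heavy, apply Lemma 5 with $w=\mathrm{Enc}(\mathrm{key}_T)$, $\theta=\theta_0$, $\theta'=\infty$, and any unlisted second string. In each set, the fraction passing test $0$ is within $\xi$ of $1-\eta$. On $Y$, the value of $h_s$ is the outcome of test $0$. Its error rates on the two sets therefore sum to at least $1-2\xi\ge1/c$. Hence $h_s$ errs on mass at least $\min\{P^+,P^-\}/c$.

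*The rounds from $a$ on.* Here the candidate errs exactly on the positive examples. Partition $[a,T)$ into $\{a\}$, at most $F-1$ further singletons, and at most $F-1$ intervals of each level, all starting after $a$. There are at most $(D+1)F$ pieces.

A piece whose positive examples are light contributes at most $N^2/R$, and this covers the singletons. Any other piece is a level-$\ell$ interval starting at some $a'>a$. By the maximality of $a$, its list contains neither $\mathrm{key}_{a'}$ nor $\mathrm{key}_T$. By Lemma 5 and (6), at most a $1-1/c$ fraction of its positive examples pass both test $0$ and test $\ell$. So $h_s$ errs on at least a $1/c$ fraction of them.

The light sets contribute at most $(D+2)FN^2/R\le\varepsilon$ in total, which proves the claim.

Every candidate has a description of $O(R\lambda^2)$ bits. With $m=O(R\lambda^2/\varepsilon^2)$ examples, the largest gap between true and empirical error over all such descriptions is at most $\varepsilon$ in expectation. Applying the claim to the $h_s$ of least true error completes the proof. ∎

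We can now fix $F$. Take $\varepsilon=1/\lambda$, so that the learner needs $F\cdot\mathrm{poly}(\lambda)$ examples. We have $T^{1/\tau}=F^{(D+1)/\tau}$ and $(D+1)/\tau>1$. Choosing $F$ of order a sufficiently large constant power of $\lambda$ therefore makes $m=\lfloor T^{1/\tau}\rfloor$ examples enough.

### 5.4. Results

For each fixed $s$ and a random table, all the tests are independent. By the central limit theorem, test $\ell$ is passed with probability $\Phi(\theta_\ell)+o(1)$. By pseudorandomness, with probability $1-o(1)$ over $s$, a $1/2+o(1)$ fraction of the bits $\rho_t$ equal $1$.By Hoeffding's inequality and averaging, we can thus fix a table that satisfies Lemma 4 and for which a $1-o(1)$ fraction of the seeds have both of the following properties.

- A $\sigma^D+o(1)$ fraction of the rounds pass tests $1,\dots,D$.
- The labels $y_t$ differ from $h_s(x_t)$ in an $\eta\sigma^D/2+o(1)$ fraction of the rounds.

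If $\eta>0$, then $\eta\sigma^D/2<\eta\Gamma=\nu$. If $\eta=0$, the labels never differ. In both cases these seeds have $\mathrm{OPT}\le\nu T$ for large $\lambda$.

Now consider any online learner of polynomial size, and let $E_t$ be the event that round $t$ passes tests $1,\dots,D$. By (K1), $\mathrm{key}_t$ determines all the earlier labels and whether $E_t$ holds. On $E_t$, we have $y_t=1$ exactly when $\rho_t=1$.

Given $\mathrm{key}_t$, we can therefore guess $\rho_t$ by simulating the learner when $E_t$ holds and tossing a coin otherwise. This guess is correct with probability
$$\tfrac12+\tfrac12\Pr[E_t]-\Pr[E_t\text{ and a mistake in round }t].$$
By (K2), a mistake in round $t$ has probability at least $\Pr[E_t]/2-o(1)$, uniformly in $t$. The expected error rate for a uniform seed is thus at least $\sigma^D/2-o(1)$. Discarding the $o(1)$ fraction of exceptional seeds and using (6), we obtain our second main result.

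**Theorem 2.** *Suppose there is a one-way function secure against polynomial-size circuits. Fix $c>1$, a non-integer $\tau>1$, $\nu\in[0,1/2]$ and $\zeta>0$. Then there are classes $\mathcal H_\lambda$, and instance sequences of length $T=\mathrm{poly}(\lambda)$, such that:*

1. *$\mathcal H_\lambda$ has a polynomial-time $(c,2/\lambda,m)$-learner, where $m\to\infty$ and $T\ge m^\tau$;*
2. *for every polynomial-size transductive online learner and all large $\lambda$, some labeling with $\mathrm{OPT}\le\nu T$ forces an expected error rate of at least $\Gamma_{\lfloor\tau\rfloor}(\nu)-\zeta$.*

Together with Corollary 1(a), this identifies $\Gamma_D(\nu)$, with $D=\lfloor\tau\rfloor$, as the best error rate that an efficient conversion can guarantee. In the realizable case it equals $\frac12(1-1/c)^D$.

We can also read off the cost of keeping the factor $c$. For $\nu\le1/(2c)$, put $r=1-c\nu/\Gamma_D(\nu)$, which ranges over $[0,1]$. By (1),
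$$\Gamma_D(\nu)-c\nu=\frac r2\left(1+\frac r{c-1}\right)^{-D}.$$
For larger $\nu$ the difference is negative. When $D\ge c$, the maximum is attained at $r=(c-1)/(D-1)$, which gives the following.

**Corollary 2.** *Under the assumptions of Theorem 2, let $D=\lfloor\tau\rfloor\ge c$. The smallest $\delta$ for which an efficient conversion can guarantee at most $c\cdot\mathrm{OPT}+(\delta+o(1))T$ expected mistakes whenever $T\ge m^\tau$ is*
$$\delta=\frac{c-1}{2D}\left(1-\frac1D\right)^{D-1}.$$

## 6. Conclusion

A constant-factor batch learner is enough for efficient transductive online learning. The conversion gains one round of boosting for each factor of $m$ in the horizon, and if one-way functions exist, no efficient method gains more. For $c=1$ the excess error vanishes as soon as $\tau>1$. For large $c$ the error can stay close to $1/2$ at any prescribed polynomial horizon, even on realizable sequences.

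Our algorithm uses the order of the instances and is analyzed for labels fixed in advance. The batch learner in our lower bound is improper. It remains to determine the optimal rate when only the set of instances is known, when the batch learner is proper, and at the integer values of $\tau$, where the rate jumps.
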